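# A Morse–Sard theorem for the subgradient evolution of autonomous Fully Convex Bolza problems over arcs of bounded variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how irregularly the subdifferential graph of the value function can move in an autonomous Fully Convex Bolza problem in $\mathbb R^n$ with state constraints and impulses, under primal and dual Slater conditions. Before the terminal time, bounded parts of the graph move by $O(\sqrt\varepsilon)$ in time $\varepsilon$. We call a time critical if this cannot be improved to $o(\sqrt\varepsilon)$ there. For $n\ge2$, we prove that a set of times is critical for some problem if and only if it consists of critical values of a $C^{1,1}$ function of $n-1$ variables. For $n=1$ the condition is countability. Critical times are thus negligible for $n\le3$, whereas for $n\ge4$ every time can be critical. We also show that, in every dimension, the motion of the graph can have unbounded variation, although the characteristics cannot. The optimal exponent of local $p$-variation is $3/2$ for $n=1$ and $2$ for $n\ge3$. For $n=2$ we only place it in $[7/4,2]$.

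**Key words.** Fully convex Bolza problems, Method of characteristics, Impulsive systems, Proximal mappings, Morse–Sard theorem, $p$-variation.

**AMS subject classifications.** 49N15, 49N25, 49N60, 58K05

## 1. Introduction

In a Fully Convex Bolza (FCB) problem the value function $\mathbf V_\tau$ is convex at each initial time $\tau$. The graph of $\partial\mathbf V_\tau$ is therefore an $n$-dimensional Lipschitz manifold, parametrized by the proximal mapping. Our subject is the motion of this manifold when state constraints and impulses are allowed.

The duality theory of these problems is due to Rockafellar [11, 12, 13]. For coercive problems without state constraints, Rockafellar and Wolenski [15] showed that the graph is transported by the Hamiltonian system. In that setting, Rockafellar [14] proved that the proximal mapping is locally Lipschitz in time. This is the closest earlier result to ours.

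Hermosilla and Wolenski [7] extended the characteristic method to noncoercive problems with state constraints. Their characteristics are arcs of bounded variation (**BV**). Related duality results appear in [9], and discrete-time characteristic methods in [1, 5]. These works do not estimate the motion of the graph.

The characteristics issuing from a bounded part of the graph have uniformly bounded variation. One might thus hope to improve the theorem of [7] to a **BV** version of [14], in which the graph moves with bounded variation, or at least with finite speed at almost every time. We show that both statements fail, already for autonomous problems with one state variable. We then determine what remains true for autonomous problems under the Slater conditions of [7].

An elementary estimate shows that the motion is locally Hölder continuous with exponent $1/2$ before the terminal time. Such square roots are familiar in the stability theory of subdifferentials [2, 4], and we use this estimate only as a starting point. Our main theorem describes exactly the sets of times at which the square root can be attained. Our second theorem concerns the optimal exponent $p_n$ of $p$-variation. The table summarizes the results.

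| $n$ | Largest possible set of critical times | $p_n$ |
|---|---|---|
| $1$ | countable | $3/2$ |
| $2$ | dimension $1/2$, $\mathcal H^{1/2}$-null | in $[7/4,2]$ |
| $3$ | dimension $1$, Lebesgue null | $2$ |
| $\ge4$ | all of $[0,T)$ | $2$ |

The upper bounds come from Rockafellar's monotonicity property of pairs of Hamiltonian trajectories [12], applied to time translates. The lower bounds use one explicit family of Lagrangians, together with functions having many critical values in the manner of Whitney [17].

### 1.1. Notation and essentials

We write $\sigma_S$ and $\mathcal N_S$ for the support function and the normal cone of the closure of a convex set $S$, and $s_+=\max\{s,0\}$. A $C^{1,1}$ function is a differentiable function with globally Lipschitz gradient. Hausdorff measures are denoted by $\mathcal H^s$.

For $x\in\mathbf{BV}$ we write $dx=\dot x\,dt+\pi_x\,d\mu$, where $\mu$ is a singular measure chosen for the arcs at hand. Arcs on $[\tau,T]$ are right continuous on $(\tau,T)$ and may jump at both endpoints.

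For $u=(x,y)$ and $u'=(x',y')$ in $\mathbb R^{2n}$, put
$$q(u)=x\cdot y,\qquad \langle u,u'\rangle=x\cdot y'+x'\cdot y,\qquad \zeta(u)=x-y .$$
Then $|\langle u,u'\rangle|\le|u||u'|$ and $-q(u)\le|\zeta(u)|^2/4$.

## 2. FCB problems

Fix $T>0$, a Lagrangian $L:\mathbb R^n\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ independent of time, and a terminal cost $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. The dual data and the Hamiltonian are
$$K(y,w)=\sup_{x,v}\{x\cdot w+v\cdot y-L(x,v)\},\qquad f(b)=g^*(-b),$$
$$H(x,y)=\sup_v\{y\cdot v-L(x,v)\}.$$
The primal and dual state constraints are
$$\mathbf X=\{x\mid L(x,\cdot)\not\equiv+\infty\},\qquad \mathbf Y=\{y\mid K(y,\cdot)\not\equiv+\infty\}.$$

*Hypothesis 2.1.*

(i) $L$ and $g$ are proper, convex and lower semicontinuous.

(ii) There are absolutely continuous arcs $\bar x:[0,T]\to\operatorname{int}\mathbf X$ and $\bar y:[0,T]\to\operatorname{int}\mathbf Y$ such that $L(\bar x,\dot{\bar x})$ and $K(\bar y,\dot{\bar y})$ are integrable, $\bar x(T)\in\operatorname{int}\operatorname{dom}g$, and $\bar y(T)\in\operatorname{int}\operatorname{dom}f$.

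We then call $(L,g)$ an *admissible problem in* $\mathbb R^n$. For autonomous data these are the hypotheses of [7].

The function $H$ is concave-convex and finite on $\mathbf X\times\mathbf Y$. Hence it is locally Lipschitz on the interior of this set [10, Theorem 35.1].

### 2.1. Value functions and characteristics

Set
$$J^L_\tau(x)=\int_\tau^TL(x,\dot x)\,dt+\int_{[\tau,T]}\sigma_{\mathbf Y}(\pi_x)\,d\mu,$$
and define $J^K_\tau$ in the same way from $K$ and $\sigma_{\mathbf X}$. Following [7], let
$$\mathbf V_\tau(\xi)=\inf\{J^L_\tau(x)+g(x(T))\mid x\in\mathbf{BV},\ x(\tau)=\xi\in\overline{\mathbf X},\ x(T)\in\overline{\mathbf X}\},$$
$$\mathbb W_\tau(\eta)=\inf\{J^K_\tau(y)+f(y(T))\mid y\in\mathbf{BV},\ y(\tau)=-\eta\}.$$

**Definition 2.2.** For $\tau<T$, a *characteristic* on $[\tau,T]$ is a pair $\gamma=(x,y)$ of **BV** arcs with the following properties.

a) $(-\dot y,\dot x)\in\partial H(x,y)$ a.e., where $\partial H$ is the concave-convex subdifferential.

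b) The limits $\gamma(t^+)$ for $t\in[\tau,T)$ and $\gamma(t^-)$ for $t\in(\tau,T]$ lie in $\overline{\mathbf X}\times\overline{\mathbf Y}$. Also $x(\tau),x(T)\in\overline{\mathbf X}$.

c) For both signs, $\pi_x(t)\in\mathcal N_{\mathbf Y}(y(t^\pm))$ and $\pi_y(t)\in\mathcal N_{\mathbf X}(x(t^\pm))$, $d\mu$-a.e. on $(\tau,T)$.

d) $y(\tau^+)-y(\tau)\in\mathcal N_{\mathbf X}(x(\tau))$ and $x(\tau^+)-x(\tau)\in\mathcal N_{\mathbf Y}(y(\tau^+))$.

e) $x(T)-x(T^-)\in\mathcal N_{\mathbf Y}(y(T^-))$, $\ y(T)-y(T^-)\in\mathcal N_{\mathbf X}(x(T))$, and $-y(T)\in\partial g(x(T))$.

**Theorem 2.3** ([7, Theorems 3.6 and 3.8, and Section 6.2]). *For an admissible problem and $\tau<T$, the functions $\mathbf V_\tau$ and $\mathbb W_\tau$ are proper, convex and conjugate to each other. One has $\eta\in\partial\mathbf V_\tau(\xi)$ if and only if some characteristic $(x,y)$ on $[\tau,T]$ starts at $(\xi,-\eta)$. For any such characteristic, $x$ attains $\mathbf V_\tau(\xi)$ and $y$ attains $\mathbb W_\tau(\eta)$.*

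## 3. Main results

Let $P_\tau(z)$ be the minimizer of $\mathbf V_\tau+\frac12|\cdot-z|^2$. The map $P_\tau$ is $1$-Lipschitz, and $z\mapsto(P_\tau(z),z-P_\tau(z))$ parametrizes $\operatorname{gph}\partial\mathbf V_\tau$. We measure the motion of the graph by
$$d_\rho(\tau,\tau')=\max_{|z|\le\rho}|P_\tau(z)-P_{\tau'}(z)|.$$
Up to absolute constants, this is the largest distance to $\operatorname{gph}\partial\mathbf V_{\tau'}$ from a point $(\xi,\eta)\in\operatorname{gph}\partial\mathbf V_\tau$ with $|\xi+\eta|\le\rho$.

The following preliminary bound is proved in section 5.

**Proposition 3.1.** *For an admissible problem, $\rho>0$ and $T_0<T$, there is $C$ such that $d_\rho(\tau,\tau')\le C|\tau-\tau'|^{1/2}$ for all $\tau,\tau'\in[0,T_0]$.*

### 3.1. Critical times

**Definition 3.2.** A time $\tau\in[0,T)$ is *critical* if, for some $\rho$,
$$\limsup_{\tau'\to\tau}\frac{d_\rho(\tau,\tau')}{|\tau-\tau'|^{1/2}}>0 .$$
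The set of critical times is denoted by $\Sigma$.

**Theorem 3.3.** *Let $n\ge1$ and $S\subseteq[0,T)$. There is an admissible problem in $\mathbb R^n$ with $S\subseteq\Sigma$ if and only if*

- *$S$ is at most countable, when $n=1$;*
- *$S$ is contained in the set of critical values of a $C^{1,1}$ function $\mathbb R^{n-1}\to\mathbb R$, when $n\ge2$.*

**Corollary 3.4.**

a) *Let $n\in\{2,3\}$. Every admissible problem in $\mathbb R^n$ satisfies $\mathcal H^{(n-1)/2}(\Sigma)=0$. For some of these problems, $\Sigma$ has Hausdorff dimension $(n-1)/2$.*

b) *Let $n\ge4$. There are an admissible problem in $\mathbb R^n$ and $\rho>0$ such that*
$$d_\rho(\tau,\tau')\ge(\sqrt2-1)\,|\tau-\tau'|^{1/2}\qquad\text{for all }\tau,\tau'\in[0,T).$$

### 3.2. Variation of the graph

We say that a problem has *locally finite $p$-variation* if, for every $\rho$ and $T_0<T$, the sums $\sum_i d_\rho(\tau_{i-1},\tau_i)^p$ are bounded over all partitions of $[0,T_0]$. Let $p_n$ be the infimum of the $p\ge1$ for which every admissible problem in $\mathbb R^n$ has this property.

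**Theorem 3.5.**

a) *Every admissible problem in $\mathbb R$ has locally finite $3/2$-variation.*

b) *Let $n\in\{1,2,3\}$ and $\kappa>4/(n+5)$. There are an admissible problem in $\mathbb R^n$ and $\rho,\varepsilon_0>0$ such that*
$$d_\rho(\tau,\tau')\ge|\tau-\tau'|^{\kappa}\qquad\text{for all }\tau,\tau'\in[0,T)\text{ with }|\tau-\tau'|\le\varepsilon_0 .$$

c) *One has $p_1=3/2$, $\ 7/4\le p_2\le2$, and $p_n=2$ for $n\ge3$.*

For $\kappa<1$, the graph in (b) has infinite speed at every time and infinite variation on every interval. No change of time makes its motion Lipschitz. We have not determined $p_2$.

*Remark 3.6.* The same results hold for the second primal value function $\mathbb V_\tau$ of [7], whose definition omits the endpoint conditions $x(\tau),x(T)\in\overline{\mathbf X}$. Indeed, duality is an involution on admissible problems, and $\mathbb W_\tau(-\,\cdot)$ is this second value function for the data $(K,f)$. The proximal mappings of conjugate functions add up to the identity, so conjugation preserves $d_\rho$.

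## 4. A model problem

### 4.1. The value function

Write $x=(a,r)\in\mathbb R^{n-1}\times\mathbb R$ and $v=(v_a,v_r)$. For an integer $m\ge2$, define
$$L_m(x,v)=\begin{cases}0&\text{if } v_a=0,\ r>0,\ m\,r^{m-1}v_r\ge1,\\ +\infty&\text{otherwise.}\end{cases}$$
Call $G:\mathbb R^{n-1}\times\mathbb R\to\mathbb R$ a *profile* if it is convex, nondecreasing in its last variable, and satisfies $G(a,s)\ge c(|a|^2+s_+)-C$ for some $c,C>0$.

**Lemma 4.1.** *Let $G$ be a profile and $g(a,r)=G(a,r_+^m-T)$. Then $(L_m,g)$ is admissible, and*
$$\mathbf V_\tau(a,r)=\begin{cases}G(a,r^m-\tau)&\text{if }r\ge0,\\+\infty&\text{otherwise.}\end{cases}$$

*Proof.* The function $L_m$ is the indicator of a closed convex set, and $g$ is finite and convex. We have
$$\mathbf X=\mathbb R^{n-1}\times(0,\infty),\qquad \mathbf Y=\mathbb R^{n-1}\times(-\infty,0],$$
and $K(y,0)=0$ on $\mathbf Y$. The growth of $G$ gives $\operatorname{dom}f\supseteq\mathbf Y$. So Hypothesis 2.1 holds with $\bar x(t)=(0,1+t)$ and $\bar y(t)=(0,-1)$.

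Along an arc of finite cost, $a$ is constant and $r^m$ is nondecreasing, with derivative at least $1$ a.e. Thus $r(T)^m\ge r(\tau)^m+T-\tau$. Equality holds for the arc $r(t)=(r(\tau)^m+t-\tau)^{1/m}$. The running cost vanishes and $G$ is nondecreasing in $s$, which gives the formula. ∎

We say that $G$ has a *kink of size* $h\in(0,1]$ at $(a,s)$ if
$$\partial G(a,s)\supseteq\{e\}\times[\beta,\beta+h]$$
for some $e\in\mathbb R^{n-1}$ and $\beta\ge0$.

**Lemma 4.2.** *Let $G$ be a profile and $B\subset\mathbb R^n$ a bounded set. There are $\rho,c>0$ with the following property. Suppose that $G$ has a kink of size $h$ at $(a,s)\in B$, that $0\le\tau<\tau+\varepsilon<T$, and that $D:=\tau+s>0$.*

(i) *If $D\le1$ and $\varepsilon\le c\,h\,D^{2-2/m}$, then $d_\rho(\tau,\tau+\varepsilon)\ge c\,\varepsilon D^{1/m-1}$.*

(ii) *If $m=2$, $\beta=0$, $h=1$ and $D=\varepsilon$, then $d_\rho(\tau,\tau+\varepsilon)\ge(\sqrt2-1)\sqrt\varepsilon$.*

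*Proof.* For $t\in[\tau,T)$, put $r(t)=(t+s)^{1/m}$ and $k(t)=m\,r(t)^{m-1}$. Let $\beta'\in[\beta,\beta+h]$. The subgradient inequalities for $G$ and for $r\mapsto r^m$ give $(e,\beta'k(t))\in\partial\mathbf V_t(a,r(t))$. Hence
$$P_t\big(a+e,\ r(t)+\beta'k(t)\big)=(a,r(t)).\tag{4.1}$$

Let $\tau'=\tau+\varepsilon$ and $z=(a+e,\ r(\tau')+\beta k(\tau'))$. Subgradients of $G$ are bounded on $B$, so $|z|\le\rho$ for a fixed $\rho$. Formula (4.1) applies to $z$ at time $\tau'$. It also applies at time $\tau$, provided that
$$r(\tau')-r(\tau)+\beta\big(k(\tau')-k(\tau)\big)\le h\,k(\tau).\tag{4.2}$$
In that case $d_\rho(\tau,\tau')\ge r(\tau')-r(\tau)$.

In (ii), condition (4.2) reads $(\sqrt2-1)\sqrt\varepsilon\le2\sqrt\varepsilon$, so the claim follows.

In (i), the left side of (4.2) is at most
$$\varepsilon D^{1/m-1}+\beta m\,\varepsilon D^{-1/m}\le(1+\beta m)\,\varepsilon D^{1/m-1},$$
and the right side is $hmD^{1-1/m}$. So (4.2) holds if $c$ is small. For $c\le1$ we also have $\varepsilon\le D$, whence $r(\tau')-r(\tau)\ge(\varepsilon/m)(2D)^{1/m-1}$. ∎

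### 4.2. Functions with many critical values

Call a real function $F$ on $A\subseteq\mathbb R^d$ *flat with constant $C$* if
$$|F(a)-F(a')|\le C|a-a'|^2\qquad\text{for all }a,a'\in A.$$
By the Whitney–Glaeser extension theorem [6, 16], such a function has a $C^{1,1}$ extension to $\mathbb R^d$ with $\nabla F=0$ on $A$ and $\operatorname{Lip}(\nabla F)\le C_dC$. Conversely, a $C^{1,1}$ function is flat on its critical set.

The next facts are classical in substance; see [3, 8, 17]. We include proofs of the forms we need.

**Lemma 4.3.** *Let $d\ge1$.*

(i) *If $S\subseteq[0,T]$ is a countable union of images of flat functions on subsets of $\mathbb R^d$, then $S$ consists of critical values of a single $C^{1,1}$ function on $\mathbb R^d$.*

(ii) *The image of a flat function on a subset of $\mathbb R^d$ is $\mathcal H^{d/2}$-null.*

(iii) *Let $0<\lambda<1/2$, $\ 0<\vartheta\le2^{-d}$ and $k\in\mathbb N\cup\{\infty\}$. Let $\iota:\{0,1\}^d\to\{0,\dots,2^d-1\}$ be a bijection with $\iota(0)=0$. The formula*
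$$F\Big(\sum_{i=1}^k\lambda^i\omega_i\Big)=\sum_{i=1}^k\vartheta^i\iota(\omega_i),\qquad\omega_i\in\{0,1\}^d,$$
*defines a function on a subset of $[0,1]^d$. It is flat with constant $C_{d,\lambda}\sup_{i\le k}(\vartheta/\lambda^2)^i$ whenever this number is finite.*

*Proof.* (i) Cut the domains into bounded pieces and dilate them so that all constants equal $1$. Translate the pieces to mutual distances at least $\sqrt T$. The resulting function is flat on their union, and we extend it.

(ii) We may assume that the domain $A$ is compact and the constant is $1$. If $F$ is flat with constant $c$ on a Borel set $E\subseteq A$, then covering $E$ by small cubes gives
$$\mathcal H^{d/2}(F(E))\le C_d\,c^{d/2}|E|.$$
So it suffices to treat the density points of $A$.

Let $a$ be a density point and $N\ge1$. For $a'\in A$ close enough to $a$, one can join $a$ to $a'$ by $N$ steps between points of $A$, each of length at most $3|a-a'|/N$. Hence $|F(a)-F(a')|\le(9/N)|a-a'|^2$. The density points therefore split into countably many disjoint Borel sets on which $F$ is flat with constant $9/N$. Sum the estimate over these sets and let $N\to\infty$.

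(iii) Suppose that two digit sequences first differ at place $i$. The corresponding points are at distance at least $\lambda^i(1-2\lambda)/(1-\lambda)$, and the values differ by at most $2^d\vartheta^i$. ∎

Take $d=3$, $\vartheta=\lambda^2=1/8$ and $k=\infty$ in (iii), and extend. This gives a $C^{1,1}$ function $F_*$ on $\mathbb R^3$ that takes every value of $[0,1]$ at a critical point in $[0,1]^3$.

## 5. Estimates along characteristics

In this section the problem is admissible. Put $u_\tau(z)=(P_\tau(z),P_\tau(z)-z)$, so that $\zeta(u_\tau(z))=z$ and
$$q\big(u_\tau(z)-u_{\tau'}(z)\big)=|P_\tau(z)-P_{\tau'}(z)|^2.\tag{5.1}$$
By Theorem 2.3, the initial points of the characteristics on $[\tau,T]$ are exactly the points $u_\tau(z)$. A characteristic with initial point $u_\tau(z)$ is said to *start from* $(\tau,z)$.

### 5.1. Bounds and monotonicity

**Lemma 5.1.** *For each $\rho$ there is $M=M(\rho)$ such that every characteristic starting from $(\tau,z)$, with $\tau<T$ and $|z|\le\rho$, satisfies*
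$$|\gamma(\tau)|+\operatorname{Var}(\gamma;[\tau,T])\le M.$$

*Proof.* The values $\mathbf V_\tau(\bar x(\tau))$ and $\mathbb W_\tau(-\bar y(\tau))$ are bounded above uniformly in $\tau$. By conjugacy, $\mathbf V_\tau(\xi')\ge-\bar y(\tau)\cdot\xi'-C$ for all $\xi'$. Compare the minimizer $\xi=P_\tau(z)$ with $\bar x(\tau)$. This gives $|\xi|\le C$ and $\mathbf V_\tau(\xi)\le C$.

Choose $\varrho>0$ so that the closed $\varrho$-neighborhood of $\bar y([0,T])$ lies in $\operatorname{int}\mathbf Y$. For $y'$ in this neighborhood, the values and supergradients of $H(\cdot,y')$ at $\bar x(0)$ are uniformly bounded. Hence $H(x',y')\le C(1+|x'|)$ for all $x'$. Consequently, for all $t$, $x'$ and $v$,
$$L(x',v)\ge\bar y(t)\cdot v+\varrho|v|-C(1+|x'|),\qquad\sigma_{\mathbf Y}(v)\ge\bar y(t)\cdot v+\varrho|v|.$$

The measure
$$d\nu=\big[L(x,\dot x)+K(\bar y,\dot{\bar y})-\dot{\bar y}\cdot x\big]dt+\sigma_{\mathbf Y}(\pi_x)\,d\mu-\bar y\cdot dx$$
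is nonnegative by the definitions of $K$ and $\sigma_{\mathbf Y}$. Since $x$ is optimal, its total mass is
$$\mathbf V_\tau(\xi)-g(x(T))-\bar y(T)\cdot x(T)+J^K_\tau(\bar y)+\bar y(\tau)\cdot\xi .$$
This is at most $C$, because $-g(x(T))-\bar y(T)\cdot x(T)\le f(\bar y(T))$.

The lower bounds for $L$ and $\sigma_{\mathbf Y}$ now give
$$\varrho\,|dx|\le d\nu+\big(C+|K(\bar y,\dot{\bar y})|+|\dot{\bar y}|\big)(1+|x|)\,dt .$$
Gronwall's lemma bounds the variation of $x$. The argument for $y$ is symmetric, since $z-\xi$ minimizes $\mathbb W_\tau+\frac12|\cdot-z|^2$. ∎

**Lemma 5.2.** *For $i=1,2$, let $\gamma_i$ be a characteristic on $[\tau_i,T]$ with initial point $u_i$. Put $\theta=\tau_2-\tau_1$, of either sign. For $\max\{\tau_1,\tau_2\}<t<T$,*
$$q(\gamma_1(t)-\gamma_2(t))\le0.\tag{5.2}$$
*If also $t-\theta<T$, then*
$$q(u_1-u_2)\le\Big\langle\gamma_1(t)-\gamma_1(t-\theta),\ \gamma_2(t)-\tfrac12\big[\gamma_1(t)+\gamma_1(t-\theta)\big]\Big\rangle.\tag{5.3}$$

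*Proof.* Let $(\Delta x,\Delta y)$ be the difference of two arcs satisfying (a)–(c) of Definition 2.2 on an open interval. The product rule gives
$$d(\Delta x\cdot\Delta y)=\Delta x(t^-)\cdot d\Delta y+\Delta y(t^+)\cdot d\Delta x .$$
The absolutely continuous part is nonnegative, as one sees by adding the subgradient inequalities in (a). The singular part is nonnegative by (b) and (c). So $\Delta x\cdot\Delta y$ is nondecreasing.

At the initial time, let the $y$-components jump first and the $x$-components second. At time $T$, use the opposite order. By (d), (e) and the monotonicity of normal cones, none of these steps decreases $\Delta x\cdot\Delta y$. Its value at $T$ is nonpositive, since $\partial g$ is monotone. This proves (5.2).

The problem is autonomous, so we may also compare $\gamma_1(\cdot-\theta)$ with $\gamma_2$. Both start at time $\tau_2$, and therefore
$$q(u_1-u_2)\le q(\gamma_1(t-\theta)-\gamma_2(t)).$$
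Subtract the nonpositive quantity in (5.2) from the right side. Then use the identity $q(A)-q(B)=\langle A-B,\frac12(A+B)\rangle$. ∎

*Proof of Proposition 3.1.* Let $\tau<\tau'\le T_0$ and $|z|\le\rho$. Take characteristics $\gamma_1,\gamma_2$ starting from $(\tau,z)$ and $(\tau',z)$. With $\theta=\tau'-\tau$, we have
$$\int_{T_0}^T|\gamma_1(t)-\gamma_1(t-\theta)|\,dt\le M\theta.$$
Integrating (5.3) and using (5.1) gives $(T-T_0)\,d_\rho(\tau,\tau')^2\le2M^2\theta$. ∎

In particular, $(\tau,z)\mapsto u_\tau(z)$ is continuous on $[0,T)\times\mathbb R^n$. The next lemma is a local version of the Lipschitz theorem in [14].

**Lemma 5.3.** *Suppose that $\tau<T$ and $u_\tau(z_0)\in\operatorname{int}(\mathbf X\times\mathbf Y)$. Then there is $C$ such that $|P_{\tau_1}(z)-P_{\tau_2}(z)|\le C|\tau_1-\tau_2|$ for $\tau_1,\tau_2$ near $\tau$ and $z$ near $z_0$.*

*Proof.* On a closed ball around $u_\tau(z_0)$, the normal cones are trivial and $\partial H$ is bounded by some $\Lambda$. A characteristic that starts in the concentric ball of half the radius has no initial jump, and it cannot leave the larger ball by a jump. It is therefore $\Lambda$-Lipschitz for a fixed positive time.

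Take characteristics from $(\tau_1,z)$ and $(\tau_2,z)$, with $\theta=\tau_2-\tau_1>0$ small. Letting $t\downarrow\tau_2$ in (5.2) gives $q(u_1-u_2+e)\le0$ for some $e$ with $|e|\le\Lambda\theta$. With $D=|P_{\tau_1}(z)-P_{\tau_2}(z)|$, this implies
$$D^2\le\sqrt2\,D\Lambda\theta+\tfrac12\Lambda^2\theta^2 .$$
Hence $D\le2\Lambda\theta$. ∎

### 5.2. Comparison of fast displacements

Fix $\rho,\alpha>0$ and $T_0<T$. Call $(\tau_1,\tau_2,z)$ a *fast triple* if
$$0\le\tau_1<\tau_2\le T_0,\qquad|z|\le\rho,\qquad|P_{\tau_1}(z)-P_{\tau_2}(z)|^2\ge\alpha(\tau_2-\tau_1).$$
The following lemma is the main step toward Theorem 3.3. It shows that fast displacements of the same type at different times must occur at well separated points.

**Lemma 5.4.** *There is $\varepsilon_0>0$ such that the fast triples with $\tau_2-\tau_1\le\varepsilon_0$ can be divided into finitely many classes with the following property. If $(\tau_1,\tau_2,z)$ and $(\tau_3,\tau_4,z')$ lie in the same class and $\tau_2\le\tau_3$, then*
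$$\frac\alpha2(\tau_3-\tau_2)\le-q\big(u_{\tau_2}(z)-u_{\tau_3}(z')\big).$$

*Proof.* Let $M=M(\rho)$ and $A=2M/(T-T_0)$. Cut $(T_0,T)$ into open intervals of equal length $\ell$, with $6A^2\ell\le\alpha/20$. For each interval $I$, let $t_I$ be its midpoint. Choose a smooth $\varphi_I$ supported in the middle half of $I$, with $0\le\varphi_I\le3/\ell$ and $\int\varphi_I=1$.

*Step 1: an averaged form of (5.3).* Consider characteristics $\gamma,\gamma'$ starting from points of $[0,T_0]\times\{|z|\le\rho\}$, each with variation at most $A\ell$ on $I$. Let $u,u'$ be their initial points. Let $\theta$ be the initial time of $\gamma'$ minus that of $\gamma$, and assume $|\theta|\le\ell/4$.

Put $v(\gamma)=\int\varphi_I\,d\gamma$. Then $|v(\gamma)|\le3A$, and
$$\int\varphi_I(t)\,|\gamma(t)-\gamma(t-\theta)|\,dt\le3A|\theta| .$$
Moreover,
$$\int\varphi_I(t)\big[\gamma(t)-\gamma(t-\theta)\big]dt=\int\big[\varphi_I(t)-\varphi_I(t+\theta)\big]\gamma(t)\,dt=\theta\,v(\gamma)+O(\theta^2),$$
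with a constant depending only on $M$ and $\varphi_I$.

Integrate (5.3) for the pair $\gamma,\gamma'$ against $\varphi_I$. The second argument of the bracket differs from $\gamma'(t_I)-\gamma(t_I)$ by at most $2A\ell$. Replacing it by this vector costs at most $6A^2\ell|\theta|$. So there is $\varepsilon_0>0$, independent of the characteristics, such that
$$q(u-u')\le\theta\,\big\langle v(\gamma),\gamma'(t_I)-\gamma(t_I)\big\rangle+\frac{\alpha}{10}|\theta|\qquad\text{whenever }|\theta|\le\varepsilon_0.\tag{5.4}$$

*Step 2: the classes.* For each fast triple $(\tau_1,\tau_2,z)$ with $\tau_2-\tau_1\le\varepsilon_0$, choose characteristics $\gamma_1,\gamma_2$ from $(\tau_1,z)$ and $(\tau_2,z)$. Their variations add up to at most $2M$. We can thus choose an interval $I$ on which both have variation at most $A\ell$.

Classify the triples by three data:

- the interval $I$;
- the cell containing $\gamma_1(t_I)$, in a finite partition of the ball of radius $M$ into sets of diameter at most $\alpha/(10A)$;
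- the cell containing $\tau_1$, in a finite partition of $[0,T_0]$ into intervals of length at most $\varepsilon_0$.

*Step 3: comparison.* Apply (5.4) with $\gamma=\gamma_2$, $\gamma'=\gamma_1$ and $\theta=\tau_1-\tau_2<0$. By (5.1), its left side is at least $\alpha|\theta|$. Hence
$$\big\langle v(\gamma_2),\gamma_1(t_I)-\gamma_2(t_I)\big\rangle\le-\tfrac9{10}\alpha .$$

Let $\gamma_3$ be the characteristic chosen from $(\tau_3,z')$ for the second triple. Replacing $\gamma_1(t_I)$ by $\gamma_3(t_I)$ changes this bracket by at most $3\alpha/10$. Now apply (5.4) with $\gamma=\gamma_2$, $\gamma'=\gamma_3$ and $\theta=\tau_3-\tau_2\in[0,\varepsilon_0]$. Its right side is at most
$$\big(-\tfrac9{10}+\tfrac3{10}+\tfrac1{10}\big)\alpha\theta=-\tfrac12\alpha\theta.\qquad∎$$

## 6. Proof of main results

### 6.1. Proof of Theorem 3.3

#### 6.1.1. Necessity part

The set $\Sigma$ is a countable union of sets of the form
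$$\Sigma'=\Big\{\tau\in[0,T_0)\ \Big|\ \limsup_{\tau'\to\tau}\frac{d_\rho(\tau,\tau')^2}{|\tau-\tau'|}>\alpha\Big\}.$$
Fix one of them. For each $\tau\in\Sigma'$, choose a sequence of fast triples whose two times converge to $\tau$. After passing to a subsequence, the triples lie in one class of Lemma 5.4 and their third entries converge to some $z(\tau)$. Write
$$u_\tau(z(\tau))=(\xi(\tau),-\eta(\tau)).$$

The classes divide $\Sigma'$ into finitely many parts. For $\tau,\tau'$ in the same part, we pass to the limit in Lemma 5.4 and obtain
$$\frac\alpha2|\tau-\tau'|\le\big(\xi(\tau)-\xi(\tau')\big)\cdot\big(\eta(\tau)-\eta(\tau')\big).\tag{6.1}$$
This already exhibits $\tau$ as a flat function of $z(\tau)\in\mathbb R^n$. It remains to remove one dimension.

By Lemma 5.3, the point $(\xi(\tau),-\eta(\tau))$ is not interior to $\mathbf X\times\mathbf Y$. We always have $\xi(\tau)\in\overline{\mathbf X}$. If $\xi(\tau)\in\operatorname{int}\mathbf X$, then (b) and (d) of Definition 2.2 give $-\eta(\tau)\in\overline{\mathbf Y}$. We may therefore divide each part once more, so that one of the following holds throughout it:

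1. $\xi(\tau)$ lies on the boundary of $\overline{\mathbf X}$;
2. $\eta(\tau)$ lies on the boundary of $-\overline{\mathbf Y}$.

In the first case choose $\nu(\tau)\in\mathcal N_{\mathbf X}(\xi(\tau))$, and in the second choose $\nu(\tau)\in\mathcal N_{-\mathbf Y}(\eta(\tau))$. These cones contain rays, and $|\xi(\tau)+\eta(\tau)|\le\rho$. So we can make the choice in such a way that
$$b(\tau):=\xi(\tau)+\eta(\tau)+\nu(\tau)$$
has norm $\rho+1$.

Let $\Delta$ denote differences between $\tau$ and $\tau'$. In the first case, monotonicity of the normal cone gives
$$\Delta\xi\cdot\Delta\eta\le\Delta\xi\cdot\Delta(\eta+\nu)\le\tfrac14|\Delta b|^2 .$$
In the second case the same bound follows through $\Delta(\xi+\nu)\cdot\Delta\eta$. With (6.1), we get
$$2\alpha|\tau-\tau'|\le|b(\tau)-b(\tau')|^2 .$$

Thus $b$ is injective on each part, and its inverse is a flat function on a subset of a sphere in $\mathbb R^n$. For $n=1$ the sphere has two points, so $\Sigma$ is at most countable. For $n\ge2$ the sphere is covered by finitely many Lipschitz images of subsets of $\mathbb R^{n-1}$. Composition with a Lipschitz map preserves flatness, and Lemma 4.3(i) concludes the argument. ∎

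#### 6.1.2. Sufficiency part

We use the model problem with $m=2$. We first claim that if $G$ has a kink at $(a,-\tau_0)$, with $\tau_0\in[0,T)$, then $\tau_0$ is critical.

Let $h$ be the size of the kink. For small $D>0$, Lemma 4.2(i) gives
$$d_\rho(\tau_0+D,\ \tau_0+D+chD)\ge c^2h\sqrt D .$$
By the triangle inequality, one of these two times is at $d_\rho$-distance at least $c^2h\sqrt D/2$ from $\tau_0$. This proves the claim.

For $n=1$, enumerate $S$ as $\tau_1,\tau_2,\dots$. The profile
$$G(s)=s_++\sum_j2^{-j}(s+\tau_j)_+$$
has a kink at each $-\tau_j$.

For $n\ge2$, let $S$ consist of critical values of the $C^{1,1}$ function $F$. Put $\Lambda=1+\operatorname{Lip}(\nabla F)$ and
$$G(a,s)=\Lambda|a|^2+(s+F(a))_+ .\tag{6.2}$$
This is the maximum of two convex functions, and it is nondecreasing in $s$. The bound $(s+F)_+\ge s_+-|F|$ gives the required growth, so $G$ is a profile. At a critical point $a$ of $F$,
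$$\partial G(a,-F(a))=\{2\Lambda a\}\times[0,1].$$
Hence $S\subseteq\Sigma$. ∎

### 6.2. Proof of Corollary 3.4

(a) The upper bound follows from Theorem 3.3 and Lemma 4.3(ii).

For sharpness, apply Lemma 4.3(iii) with $d=n-1\le2$, $\vartheta=\lambda^2$ and $k=\infty$. Since $2^d\vartheta<1$, the image is a self-similar set with $2^d$ disjoint pieces of ratio $\lambda^2$. Its dimension is $d\log2/(2\log(1/\lambda))$, which tends to $d/2$ as $\lambda\uparrow1/2$. Scale a sequence of these sets into $[0,T)$. Then apply Lemma 4.3(i) and Theorem 3.3 to their union.

(b) Use $m=2$ and the profile (6.2) with $F(a)=2TF_*(a_1,a_2,a_3)-T$. For every $s\in[-T,T]$ there is a kink $(a,s)$ with $a\in[0,1]^{n-1}$, $\beta=0$ and $h=1$. Given $0\le\tau<\tau+\varepsilon<T$, apply Lemma 4.2(ii) with $s=\varepsilon-\tau$. ∎

### 6.3. Proof of Theorem 3.5

#### 6.3.1. Upper bound for one state variable

Let $n=1$, and fix $\rho$ and $T_0<T$. We first make the characteristics unique and ordered. We then bound the area they sweep.

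*Step 1: regularization.* For $0<\delta\le1$, put
$$L_\delta(x,v)=\frac\delta2x^2+\min_{v'}\Big\{L(x,v')+\frac{(v-v')^2}{2\delta}\Big\}.$$
This function is proper, convex and lower semicontinuous. Its Hamiltonian is $H+\frac\delta2(y^2-x^2)$, and its dual Lagrangian $K_\delta$ is obtained from $K$ by the same formula. In particular, $\mathbf X$ and $\mathbf Y$ are unchanged.

We have $L_\delta\le L+x^2/2$ and $K_\delta\le K+y^2/2$, and both functions have affine minorants independent of $\delta$. So $(L_\delta,g)$ is admissible with the same arcs $\bar x,\bar y$. The constants $M(\cdot)$ of Lemma 5.1 can be taken independent of $\delta$.

A characteristic $\gamma^\delta=(x,y)$ of the new problem satisfies
$$(-\dot y+\delta x,\ \dot x-\delta y)\in\partial H(x,y).$$
Compare it with a characteristic $\gamma$ of $(L,g)$ starting from the same $(\tau,z)$. The proof of Lemma 5.2 gives $dq(\gamma^\delta-\gamma)\ge-2M^2\delta\,dt$, with the same endpoint inequalities. Hence
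$$|P^\delta_\tau(z)-P_\tau(z)|^2\le2M^2T\delta .$$

It therefore suffices to bound the $3/2$-variation for $(L_\delta,g)$ independently of $\delta$. We work with this problem from now on. Two of its characteristics satisfy
$$dq(\gamma_1-\gamma_2)\ge\delta\,|\gamma_1-\gamma_2|^2\,dt .\tag{6.3}$$
If they start from $(\tau,z_1)$ and $(\tau,z_2)$, it follows that
$$\delta\int_\tau^T|\gamma_1-\gamma_2|^2\,dt\le\tfrac14|z_1-z_2|^2.\tag{6.4}$$
In particular, $(\tau,z)$ determines the characteristic on $(\tau,T)$.

*Step 2: order.* Let $z_1<z_2$ and $(\Delta x,\Delta y)=\gamma_2-\gamma_1$. We claim that $\Delta x\ge0\ge\Delta y$ on $[\tau,T)$.

This holds at time $\tau$. The product $\Delta x\,\Delta y$ is nondecreasing and nonpositive. By (6.3), once it vanishes the two arcs coincide for all later times below $T$. While it is negative, the signs can change only at a jump that reverses both of them.

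This cannot happen at $\tau$, where the components jump one after the other, as in the proof of Lemma 5.2. Suppose that some $x_i$ jumps at a later time $t$. By Definition 2.2(c), $y_i(t^-)$ and $y_i(t^+)$ are then the same endpoint of the interval $\overline{\mathbf Y}$. So $\Delta y$ does not reverse its sign at $t$. This proves the claim.

For $\tau\le T_0$, define
$$Z(\tau,z)=\int_{T_0}^T\zeta(\gamma(t))\,dt,$$
where $\gamma$ starts from $(\tau,z)$. By (6.4) and the claim, $Z(\tau,\cdot)$ is continuous and nondecreasing. The restriction of a characteristic to $[\tau',T]$ is again a characteristic, so
$$Z\big(\tau',\zeta(\gamma(\tau'))\big)=Z(\tau,z)\qquad\text{for }\tau\le\tau'\le T_0.\tag{6.5}$$
Now take characteristics from $(\tau_1,z_1)$ and $(\tau_2,z_2)$, with $\tau_1,\tau_2\le T_0$. Applying the claim from the later initial time gives
$$\int_{T_0}^T|\gamma_1-\gamma_2|\,dt\le|Z(\tau_1,z_1)-Z(\tau_2,z_2)|.\tag{6.6}$$

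*Step 3: an area estimate.* Let $R=\rho+M(\rho)$, and let $\tau_0<\dots<\tau_N$ be a partition of $[0,T_0]$. Put
$$A_i=\int_{-R}^R|Z(\tau_i,z)-Z(\tau_{i-1},z)|\,dz .$$
We show that $\sum_iA_i$ is bounded independently of $\delta$ and of the partition.

Let $E_i(c)$ be the set of $z\in[-R,R]$ such that $c$ lies strictly between $Z(\tau_{i-1},z)$ and $Z(\tau_i,z)$. By Fubini's theorem, $A_i=\int|E_i(c)|\,dc$, and only levels $|c|\le2TM(R)$ contribute. Discard the countably many levels that some $Z(\tau_i,\cdot)$ takes more than once.

Fix a remaining level $c$ for which some $E_i(c)$ is nonempty. Let $j$ be the first such index, and pick $z\in E_j(c)$. By (6.5), $Z(\tau_{j-1},z)=Z(\tau_j,z')$ for some $z'$ with $|z'|\le2M(R)$. By continuity, $Z(\tau_j,z^*)=c$ for some $z^*$ between $z$ and $z'$. Thus $|z^*|\le R':=R+2M(R)$.

Let $\gamma^*$ start from $(\tau_j,z^*)$. For $i\ge j$, the number $z_i^*=\zeta(\gamma^*(\tau_i))$ is the unique solution of $Z(\tau_i,\cdot)=c$. For $i>j$, the set $E_i(c)$ therefore lies between $z^*_{i-1}$ and $z_i^*$. Hence
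$$\sum_i|E_i(c)|\le2R+2M(R').$$
Integration in $c$ gives the required bound.

*Step 4: conclusion.* Fix $i$, and put $\theta=\tau_i-\tau_{i-1}$ and $\Phi=P_{\tau_i}-P_{\tau_{i-1}}$. For $|z|\le R$, let $\gamma_1,\gamma_2$ start from $(\tau_{i-1},z)$ and $(\tau_i,z)$. With $\omega(t)=|\gamma_1(t)-\gamma_1(t-\theta)|$, inequality (5.3) gives
$$|\Phi(z)|^2\le\omega(t)\big(|\gamma_1(t)-\gamma_2(t)|+\omega(t)\big),\qquad T_0<t<T .$$
Take square roots and integrate in $t$. The Cauchy–Schwarz inequality and (6.6) yield, with $M=M(R)$,
$$(T-T_0)^2|\Phi(z)|^2\le M\theta\,\big(|Z(\tau_i,z)-Z(\tau_{i-1},z)|+M\theta\big).$$

Let $d=d_\rho(\tau_{i-1},\tau_i)\le2M(\rho)$. Since $\Phi$ is $2$-Lipschitz, $|\Phi|\ge d/2$ on a subinterval of $[-R,R]$ of length $d/2$. Therefore
$$\frac{d^3}8\le\int_{-R}^R|\Phi|^2\,dz\le C\theta(A_i+\theta)\le C(A_i+\theta)^2 .$$
So $d^{3/2}\le C'(A_i+\theta)$. Summing over $i$ and using Step 3 proves (a). ∎

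#### 6.3.2. Lower bounds

Let $d=n-1\in\{0,1,2\}$. Fix $\lambda\in(0,1/2)$ and $m\ge2$, to be chosen at the end. For $k\ge1$, put
$$\delta_k=(2^{d/2}\lambda)^k,\qquad D_k=\tfrac12\,\delta_k\,2^{-dk},\qquad h_k=\delta_k/k^2 .$$
We construct a profile that has, for every $k$, kinks of size $h_k$ whose $s$-coordinates are spaced by $D_k$.

If $d=0$, let $F_k=0$. Otherwise, let $F_k$ be the extension of the function in Lemma 4.3(iii) with $\vartheta=2^{-d}$ and $k$ digits. In all cases:

- every multiple of $2^{-dk}$ in $[0,1)$ is the value of $F_k$ at a critical point in $[0,1]^d$;
- $F_k(0)=0$ and $\nabla F_k(0)=0$;
- $\delta_k^2\operatorname{Lip}(\nabla F_k)\le C_0$, with $C_0$ independent of $k$.

Let $\chi_j$ equal $1$ for even $j$ and $0$ for odd $j$. Define
$$\psi_{k,j}(a,s)=j\delta_k(s+T)-\tfrac12(j\delta_k)^2+\tfrac12\chi_j\,\delta_k^2F_k(a),$$
$$\Psi_k(a,s)=C_0|a|^2+\max_{0\le j\le(T+4)/\delta_k}\psi_{k,j}(a,s),$$
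where $j$ ranges over integers. The functions $\Psi_k$ are convex, nonnegative and nondecreasing in $s$. They are locally bounded uniformly in $k$.

Let $a$ be one of the critical points above. Let $j\ge0$ be even, with $(j+1)\delta_k\le T+4$, and take
$$s+T=\delta_k\big(j+\tfrac12+\tfrac12F_k(a)\big).$$
At the point $(a,s)$,
$$\psi_{k,l+1}-\psi_{k,l}=\begin{cases}\delta_k^2\,(j-l)&\text{for even }l,\\ \delta_k^2\,(j-l+F_k(a))&\text{for odd }l.\end{cases}$$
Since $0\le F_k(a)<1$, the maximum is attained at the indices $j$ and $j+1$. Since $\nabla F_k(a)=0$, the function $\Psi_k$ has a kink of size $\delta_k$ at $(a,s)$.

Now consider the profile
$$G(a,s)=|a|^2+s_++\sum_{k\ge1}\frac1{k^2}\sum_{i=1}^4\Psi_k\big(a,\ s+\tfrac i2\delta_k\big).$$
Kinks persist when a finite convex function is added. The four translates of $\Psi_k$ produce kinks at
$$s+T=\tfrac12\delta_k\big(2j+1-i+F_k(a)\big),\qquad j\text{ even},\quad1\le i\le4.$$
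These positions include every multiple of $D_k$ in $[0,T+1]$. So for every $k$ and every $\tau\in[0,T)$, the profile $G$ has a kink of size $h_k$ at a point $(a,s)$ of a fixed bounded set, with $\tau+s\in[D_k,2D_k]$.

Let $\rho,c$ be given by Lemma 4.2, and put $\varepsilon_k=c\,h_kD_k^{2-2/m}$. This sequence decreases to $0$, and the ratios $\varepsilon_{k+1}/\varepsilon_k$ are bounded away from $0$. For $\varepsilon_{k+1}<\varepsilon\le\varepsilon_k$ and $\tau+\varepsilon<T$, Lemma 4.2(i) gives
$$d_\rho(\tau,\tau+\varepsilon)\ge c'\,h_kD_k^{1-1/m}.$$

Finally,
$$\lim_{k\to\infty}\frac{\log\big(h_kD_k^{1-1/m}\big)}{\log\varepsilon_k}=\frac{\log(2^{d/2}\lambda)+(1-\frac1m)\log(2^{-d/2}\lambda)}{\log(2^{d/2}\lambda)+(2-\frac2m)\log(2^{-d/2}\lambda)} .$$
As $\lambda\uparrow1/2$ and $m\to\infty$, this tends to $4/(d+6)=4/(n+5)$. Choose $\lambda$ and $m$ so that the limit is less than $\kappa$. This proves (b).

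Fine uniform partitions show that the problem in (b) has infinite $p$-variation whenever $p\kappa<1$. So $p_n\ge(n+5)/4$ for $n\le3$. In the same way, Corollary 3.4(b) gives $p_n\ge2$ for $n\ge4$. Proposition 3.1 gives $p_n\le2$, and (a) gives $p_1\le3/2$. This proves (c). ∎

## 7. An example with smooth value functions

The model problem has both a state constraint and impulses. In $\mathbb R^4$, either feature alone can make every time critical, and the Lagrangian can be polyhedral.

Write $x=(a,r)\in\mathbb R^3\times\mathbb R$. Let $F=TF_*$ and $\Lambda=1+\operatorname{Lip}(\nabla F)$. Set
$$L(x,v)=\begin{cases}0&\text{if }r\ge0,\ v=(0,1),\\+\infty&\text{otherwise,}\end{cases}\qquad g(a,r)=\Lambda|a|^2+r^2+(r+F(a)-T)_+ .$$
Here $\mathbf Y=\mathbb R^4$, so primal arcs have no impulses. The function $g$ is finite and strongly convex, so $f$ is $C^{1,1}$. Hypothesis 2.1 holds with $\bar x(t)=(0,1+t)$ and $\bar y=0$.

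The dual problem has no state constraint. It consists in minimizing
$$\int_\tau^Ty_r\,dt+f(y(T))$$
over arcs with $y_a$ constant and $y_r$ nonincreasing.

For $r\ge0$ we have $\mathbf V_\tau(a,r)=g(a,r+T-\tau)$. These functions are strongly convex with a common modulus. So the dual value functions $\mathbb W_\tau=\mathbf V_\tau^*$ are $C^{1,1}$, uniformly in $\tau$.

**Proposition 7.1.** *For this problem there are $\rho,c>0$ such that*
$$\max_{|\eta|\le\rho}|\nabla\mathbb W_\tau(\eta)-\nabla\mathbb W_{\tau'}(\eta)|\ge c\,|\tau-\tau'|^{1/2}\qquad\text{for all }\tau,\tau'\in[0,T).$$

*Proof.* The function $\mathbf V_\tau$ is nondecreasing in $r\ge0$. Hence $\nabla\mathbb W_\tau(e,0)=(a_\tau,0)$, where $a_\tau$ minimizes
$$a\mapsto\Lambda|a|^2+(F(a)-\tau)_+-e\cdot a .$$

Let $\tau<\tau'$. In the Cantor set used to define $F_*$, choose a point $\hat a$ with $F(\hat a)=(\tau+\tau')/2$. Let $B$ be the open ball around $\hat a$ of radius $\varrho=\sqrt{(\tau'-\tau)/(2\Lambda)}$. Since $\nabla F(\hat a)=0$, we have $\tau<F<\tau'$ on $B$.

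Recall that $\lambda^2=1/8$, and let $i\ge1$ be the least integer with $\sqrt3\lambda^i\le\varrho/2$. Changing the $i$-th digit of $\hat a$ moves it by at most $\sqrt3\lambda^i$ and changes $F$ by at least $T\lambda^{2i}$. By the mean value theorem there is a point $a_0$ with
$$|a_0-\hat a|\le\varrho/2,\qquad|\nabla F(a_0)|\ge T\lambda^i/\sqrt3\ge c_1\varrho,$$
where $c_1>0$ does not depend on $\tau,\tau'$.

Take $e=2\Lambda a_0$, which lies in a fixed bounded set. Then $a_{\tau'}=a_0$. If $a_\tau\notin B$, we have $|a_\tau-a_0|\ge\varrho/2$. If $a_\tau\in B$, then $2\Lambda(a_\tau-a_0)+\nabla F(a_\tau)=0$, and so $|\nabla F(a_0)|\le3\Lambda|a_\tau-a_0|$. In both cases $|a_\tau-a_{\tau'}|$ is at least a fixed multiple of $\varrho$. ∎

The gradients $\nabla\mathbb W_\tau$ have a common Lipschitz constant. The same lower bound therefore holds for $d_\rho$, with other constants, and every time in $[0,T)$ is critical for this problem and for its dual.
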